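# Optimal Cancellation-Free Dynamic Programming for the Volume Under the Unordered Multi-Class ROC Surface and Its Unbiased Variance Estimator

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** For three ordered classes and a scalar marker, Liu, Xu, Sun and Zhang compute the volume under the ROC surface (VUS) and an unbiased estimator of its variance in linearithmic time, by dynamic programming on count vectors. The variance formula they accelerate was introduced for classifiers that output one score per class. We determine how far their method can be carried in that unordered setting. For a fixed number $k$ of classes with $n$ observations each, we compute the VUS in time $\tilde{\mathcal O}(n^{\lceil k/2\rceil})$ and the unbiased variance estimator in time $\tilde{\mathcal O}(n^{e_k})$, where $e_k=\lfloor(2k+1)/3\rfloor$ for $k\ne4$ and $e_4=7/3$. We prove that both exponents are optimal among cancellation-free arithmetic circuits in the counts, a model that contains their recursions and ours. The lower bounds use no complexity hypothesis. They hold with probability tending to one for random samples, provided that the score differences of all classes have densities bounded below on a common ball. In this model, the variance estimator is polynomially harder than the VUS exactly when $k=4$ or $k\ge6$.

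**INDEX TERMS** Receiver operating characteristic (ROC), volume under the ROC surface (VUS), unbiased variance estimation, dynamic programming, lower bound.

## NOMENCLATURE

| Symbol | Meaning |
|---|---|
| $k$, $[k]$ | Number of classes (fixed, at least 2), and the set $\{1,\dots,k\}$ |
| $\mathcal X_i$ | List of observations of Class $i$, of length at most $n$ |
| $x(j)$ | Margin of observation $x$ toward Class $j$ |
| $w_x$ | Count attached to observation $x$ |
| $\theta$, $\hat\theta$ | Population VUS and sample VUS |
| $\hat\sigma^2$ | Unbiased estimator of the variance $\mathbb V(\hat\theta)$ |
| $\tilde{\mathcal O}(\cdot)$ | Bound up to a power of $\log n$ that depends on $k$ |
| $e_k$ | $\lfloor(2k+1)/3\rfloor$ if $k\neq4$, and $7/3$ if $k=4$ |

## I. INTRODUCTION

ROC analysis of more than two classes takes two forms. In the ordered form, each subject has one measurement, and the VUS is the probability that subjects drawn from the different classes appear in the right order [2], [3]. In the unordered form, each subject has a vector of scores, such as predicted class probabilities. The VUS is then the probability that the best one-to-one assignment of the subjects to the classes is the true one. Mossman [4] studied this form for three classes, Dreiseitl *et al.* [5] derived the variance of the sample VUS, and He and Frey [6] treated likelihood ratio scores. Li and Fine [7] considered any number of classes.

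Fast exact algorithms have been developed for the ordered form. Waegeman *et al.* [8] estimate the variance in quadratic time. Liu *et al.* [1] start from the formula of [5], whose literal evaluation takes quintic time, and reach linearithmic time by dynamic programming on count vectors. Their speedup uses the order of the real line, so it does not cover the score vectors for which the formula was devised. For score vectors, writing the formula in terms of sums of squares gives time $\mathcal O(n^k)$, and we know of no better exact bound in the ROC literature. Recent work of Feng *et al.* [9] on unordered classes treats a different index and its asymptotic variance.

In this paper, we find the best exponents that cancellation-free dynamic programming on counts can achieve in the unordered form, for every fixed $k$. They are listed in Table 1. Our algorithms work on all samples. Our lower bounds hold for typical samples from any full-dimensional overlapping populations. For three classes, the quintic formula can thus be evaluated in nearly quadratic time, and no program of the kind used in [1] does polynomially better.

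**TABLE 1.** Exponents of $n$ in the unordered problem. The last two rows are optimal for cancellation-free programs.

| $k$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|
| Enumerating all tuples | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
| Sample VUS | 1 | 2 | 2 | 3 | 3 | 4 | 4 | 5 |
| Unbiased variance estimator | 1 | 2 | 7/3 | 3 | 4 | 5 | 5 | 6 |

Several tools come from earlier work. Abo Khamis *et al.* [10] evaluate sums under additive inequalities by range searching, and relate such sums to $k$-SUM. Theorem 1 is an application of their method. Covering a monotone circuit by product sets is a classical technique [11], [12], which Jukna [13] applies to dynamic programming. Tight circuit bounds are known for worst-case equality joins [14], and Erickson [15] obtained the exponent $\lceil k/2\rceil$ for $k$-SUM in restricted decision trees. The main contributions here are the four-class algorithm (Theorem 2) and the matching lower bounds on random samples (Theorem 3).

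Section II expresses correct classification through cycles in a graph. Section III defines the estimators and the model of computation. Sections IV and V prove the upper and lower bounds. Section VI discusses the cost of unbiasedness and algorithms outside the model, and Section VII concludes.

## II. UNORDERED MULTI-CLASS ROC ANALYSIS

Each observation $x$ carries costs $\kappa_1(x),\dots,\kappa_k(x)$ of being assigned to the $k$ classes. For a predicted probability vector $p$, usual choices of $\kappa_j$ are $-\log p_j$ and the Euclidean distance from $p$ to the $j$th corner of the simplex. If $x$ belongs to Class $i$, its *margins* are
$$x(j)\triangleq\kappa_j(x)-\kappa_i(x),\qquad j\ne i .$$

Let $\mathbf x=(x_1,\dots,x_k)$ contain one observation from each class. Call $\mathbf x$ *correct*, and write $h(\mathbf x)=1$, if the identity is the unique permutation $\pi$ minimizing $\sum_i\kappa_{\pi(i)}(x_i)$. Otherwise write $h(\mathbf x)=0$. Give the arc $i\to j$ of the complete directed graph on $[k]$ the length $x_i(j)$. Every permutation is a product of disjoint cycles, so
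$$h(\mathbf x)=1\iff\text{every simple directed cycle has positive length}. \tag{1}$$

*Remark 1:* For a scalar marker $X$, the costs $\kappa_j=-jX$ make $h$ the indicator of $X_1<\dots<X_k$, by the rearrangement inequality. The ordered problem is therefore a special case in which all cost vectors lie on one line.

## III. VOLUME UNDER THE SURFACE

### A. DEFINITION OF VUS

The population VUS is $\theta=\mathbb E\,h(\mathbf x)$, with the $x_i$ drawn independently from their classes. As in [1], we attach counts to the data: the listed observation $x$ stands for $w_x$ subjects. An ordinary sample has all $w_x=1$. Put $n_i=\sum_{x\in\mathcal X_i}w_x$, and let $w(\mathbf x)$ be the product of the counts in a tuple. Then
$$\hat\theta=\frac{V}{n_1\cdots n_k},\qquad V\triangleq\sum_{\mathbf x}w(\mathbf x)h(\mathbf x). \tag{2}$$

### B. UNBIASED ESTIMATOR OF $\mathbb V(\hat\theta)$

For $S\subseteq[k]$ and $T=[k]\setminus S$, define the following polynomials in the counts:
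$$Q_S\triangleq\sum_{\mathbf x_S}w(\mathbf x_S)\Big(\sum_{\mathbf x_T}w(\mathbf x_T)\,h(\mathbf x_S,\mathbf x_T)\Big)^2,\qquad D\triangleq\sum_{S\subseteq[k]}(-1)^{|S|}Q_S. \tag{3}$$
Here $\mathbf x_S$ ranges over $\prod_{i\in S}\mathcal X_i$. In particular, $Q_{[k]}=V$ and $Q_\emptyset=V^2$.

*Lemma 1:* For independent i.i.d. samples with all $n_i\ge2$, an unbiased estimator of $\mathbb V(\hat\theta)$ is
$$\hat\sigma^2=\hat\theta^2-\frac{D}{\prod_in_i(n_i-1)}. \tag{4}$$

*Proof:* $Q_S$ counts the ordered pairs of correct tuples of subjects that use the same subject in every class of $S$. By inclusion and exclusion, $D$ counts the pairs with no subject in common. The fraction in (4) therefore has expectation $\theta^2$. □

This form is standard for U-statistics [16]. For three classes, sorting the pairs counted by $V^2$ according to the subjects they share turns (4) into [1, Eq. (14)].

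*Remark 2:* Each monomial of $Q_S$ has degree one in every class of $S$ and degree two in every other class. Different $Q_S$ thus have no monomial in common, and the monomials of $D$ with these degrees are exactly those of $Q_S$.

### C. MODEL OF COMPUTATION

An arithmetic circuit starts from the variables $w_x$ and real constants, and applies binary additions and multiplications. Its size is its number of gates. A monomial is *formed* by the circuit if it occurs in the output after every constant is replaced by its absolute value.

A *cancellation-free program* for a polynomial $F$ is a circuit that computes $F$ and forms only monomials of $F$. Every circuit without negative constants is cancellation-free. The circuit must be right for all counts, but its wiring may depend on the scores in any way. Our lower bounds charge nothing for finding the wiring. Our upper bounds include that work, with unit cost for arithmetic and comparisons.

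*Remark 3:* The algorithm of [1] has this form. It sorts the scores and then runs the recursions [1, Eqs. (40), (42)] and their analogues, which only add and multiply counts. For data without ties, the numerators in [1, Eqs. (28)–(34)] are the *square-free parts* of the $Q_S$, obtained by deleting the monomials that contain a squared variable.

## IV. EFFICIENT ALGORITHMS

### A. ANY NUMBER OF CLASSES

We use the following consequence of orthogonal range searching (see also [10, Lemma 3.1]).

*Lemma 2:* Let $A$ and $B$ be sets of size $n^{\mathcal O(1)}$, and suppose that a weight $p_b$ has been computed for each $b\in B$. Let $R(a,b)$ be a Boolean combination of $\mathcal O(1)$ comparisons, each between a given number $f(a)$ and a given number $g(b)$. Then all the sums $\sum_{b:R(a,b)}p_b$, for $a\in A$, can be computed in time $\tilde{\mathcal O}(|A|+|B|)$, applying only additions to the weights.

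*Proof:* Split $R$ into $\mathcal O(1)$ disjoint cases according to the outcomes of the comparisons. Each case asks for the total weight of the points $(g_1(b),g_2(b),\dots)$ in an axis-parallel box determined by $a$. A range tree [17] stores $\tilde{\mathcal O}(|B|)$ partial sums and answers each such query by adding polylogarithmically many of them. □

*Theorem 1:* For every sample, $V$ can be computed in time $\tilde{\mathcal O}(n^{\lceil k/2\rceil})$. All the $Q_S$, and $D$, can be computed in time $\tilde{\mathcal O}(n^{e})$ with $e=\lfloor(2k+1)/3\rfloor$. The programs are cancellation-free.

*Proof:* Let $s=|S|$. We give two ways to compute $Q_S$ without subtraction.

First, expand the square in (3). This gives a sum over tuples of $m=2k-s$ observations. Split the $m$ positions into two nearly equal halves. Each cycle length in (1) is a function of one half plus a function of the other. Lemma 2 therefore evaluates the sum in time
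$$\tilde{\mathcal O}\big(n^{\lceil(2k-s)/2\rceil}\big). \tag{5}$$
Taking $s=k$ proves the claim for $V$.

Second, choose $S'\supseteq S$ of size $\max(s,\lceil k/2\rceil)$. Use Lemma 2 to compute, for every $\mathbf x_{S'}$, the total weight of its correct completions. Sum over the classes in $S'\setminus S$, with their weights, to obtain all the inner sums in (3). Squaring and summing gives $Q_S$ in time
$$\tilde{\mathcal O}\big(n^{\max(s,\lceil k/2\rceil)}\big). \tag{6}$$

We have $e\ge\lceil k/2\rceil$ and $3e\ge2k-1$. If $s\le e$, use (6). If $s\ge e+1$, then $2k-s\le2e$, so (5) suffices. By Remark 2, forming $D$ from the $Q_S$ cancels nothing. □

### B. FOUR CLASSES

For $k=4$, Theorem 1 gives the exponent 3. This will turn out to be the only case in which it is not optimal in the model.

*Theorem 2:* For $k=4$ and every sample, all the $Q_S$, and $D$, can be computed by a cancellation-free program in time $\tilde{\mathcal O}(n^{7/3})$.

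*Proof:* If $|S|\ne3$, then (5) or (6) gives the exponent 2. By symmetry, it remains to compute
$$Q_{\{1,2,3\}}=\sum w_aw_bw_cw_yw_z\,h(a,b,c,y)\,h(a,b,c,z),$$
where $a,b,c$ come from Classes 1, 2, 3 and $y,z$ come from Class 4. The terms with $y=z$ cost $\tilde{\mathcal O}(n^2)$, just as $V$ does. We sum the other terms over unordered pairs $\{y,z\}$ and double the result.

Remove ties by subtracting $\varepsilon^\iota$ from the $\iota$th input margin, where $\varepsilon>0$ is infinitesimal [18]. Cycles of length zero become negative, so $h$ is unchanged. No nontrivial integer combination of margins now vanishes, and the sign of a combination of $\mathcal O(1)$ margins is found in constant time.

Let $\tau$ be a spanning tree on $[4]$ directed toward vertex 4. Let $u_j$ be the length of its path from $j$ to 4, with $u_4=0$. These lengths depend only on $a,b,c$. Writing $(x_1,x_2,x_3)=(a,b,c)$, consider the condition
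$$E_\tau:\quad x_i(j)+u_j>u_i\quad\text{for all arcs } i\to j \text{ outside }\tau\text{ with } i\le3 .$$
If $E_\tau$ holds, then all cycles within $\{1,2,3\}$ are positive and $\tau$ is the unique shortest-path tree. Conversely, if these cycles are positive, the shortest-path tree satisfies $E_\tau$, because there are no ties. Given $E_\tau$, (1) shows that
$$h(a,b,c,y)=1\iff y(j)+u_j>0\quad(j=1,2,3). \tag{7}$$
We may thus treat each of the 16 trees separately, relabeling Classes 1, 2, 3 as convenient.

**Trees that are not directed paths.** Such a tree has two vertices with no incoming arc. Label them 1 and 2, and fix $c$. Then $u_3$ is fixed, $u_1$ depends only on $a$, and $u_2$ depends only on $b$. Discard every observation that violates a condition involving only itself and $c$. Map the others to the plane by
$$a\mapsto(-u_1,\;a(2)-u_1),\qquad b\mapsto(b(1)-u_2,\;-u_2),\qquad y\mapsto(y(1),\;y(2)).$$
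The remaining conditions come from the arcs $1\to2$, $2\to1$, $4\to1$ and $4\to2$. They say exactly that $a$ is the leftmost and $b$ is the lowest of the four points $a,b,y,z$.

Place the points at the leaves of a balanced binary tree, in order of increasing height. All points are initially inactive. For each word of length at most four over the class labels $\{1,2,4\}$, each node stores the total weight of the subsequences of its active leaves that spell the word. The weight of a subsequence is the product of its counts. The table of a node is obtained from those of its children with $\mathcal O(1)$ additions and multiplications. (Tatti [19] maintains the two-class area in a similar tree.)

Sweep from right to left, activating the points of Classes 2 and 4. On reaching a point of Class 1, activate it, add the root entries for the words 2144, 2414 and 2441 to the answer, and deactivate it. Each change recomputes $\mathcal O(\log n)$ tables, without subtraction. Over all $c$, the time is $\tilde{\mathcal O}(n^2)$.

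**Directed paths.** Label the path $1\to2\to3\to4$, so that
$$u_3=c(4),\qquad u_2=b(3)+c(4),\qquad u_1=a(2)+u_2.$$
Name $y$ and $z$ so that $y(1)<z(1)$. Condition $j=1$ of (7) for $z$ then follows from that for $y$.

Let $g=\lceil n^{1/3}\rceil$. Cut the line into $g$ intervals, each containing $\mathcal O(n/g)$ of the numbers $y(1)$, $y\in\mathcal X_4$. Let $\phi(y)$ be the index of the interval containing $y(1)$, counted from the left. Cut the line again into $g$ intervals, each containing $\mathcal O(n/g)$ of the numbers $y(3)$ and $-c(4)$. Call the corresponding indices $\psi(y)$ and $\psi(c)$. There are three cases.

*Case 1: $\phi(y)<\phi(z)$.* The conditions on $z$ are $\phi(z)>\phi(y)$, $z(2)+u_2>0$ and $z(3)+u_3>0$. By Lemma 2, sum over $z$ for each of the at most $gn^2$ triples $(b,c,\phi(y))$. For each value of $\phi(y)$, apply Lemma 2 again to the pairs $(b,c)$ and $(a,y)$. The time is $\tilde{\mathcal O}(gn^2)$.

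*Case 2: $\phi(y)=\phi(z)$ and $\psi(c)\in\{\psi(y),\psi(z)\}$.* There are $\mathcal O(n^3/g^2)$ such triples $(c,y,z)$. List them, and apply Lemma 2 to these triples and the pairs $(a,b)$. The time is $\tilde{\mathcal O}(n^3/g^2+n^2)$.

*Case 3: $\phi(y)=\phi(z)$ and $\psi(c)\notin\{\psi(y),\psi(z)\}$.* The conditions with $j=3$ now read $\psi(y),\psi(z)>\psi(c)$. Fix the value of $\psi(c)$, and keep only the observations of Class 4 with a larger index. Put $\mu(a,y)=\min\{y(1)+a(2),\,y(2)\}$. The conditions left are $E_\tau$, $\phi(y)=\phi(z)$, $y(1)<z(1)$, and
$$\min\{\mu(a,y),\,z(2)\}+u_2>0. \tag{8}$$

- If $\mu(a,y)<z(2)$, then (8) does not involve $z$. Sum over $z$ for each pair $(a,y)$, and then combine the pairs $(a,y)$ with the pairs $(b,c)$.
- Otherwise $y(1)>z(2)-a(2)$ and $y(2)>z(2)$, and (8) does not involve $y$. Sum over $y$ for each pair $(a,z)$, and then combine the pairs $(a,z)$ with the pairs $(b,c)$.

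Each of these steps is an instance of Lemma 2 of size $\mathcal O(n^2)$. Over all values of $\psi(c)$, the time is $\tilde{\mathcal O}(gn^2)$.

The total time is $\tilde{\mathcal O}(gn^2+n^3/g^2)=\tilde{\mathcal O}(n^{7/3})$. □

## V. MATCHING LOWER BOUNDS

We assume that the populations overlap in the following sense.

**Assumption (A).** There is a ball in $\mathbb R^{k-1}$ on which, for every class, the law of $(\kappa_1-\kappa_k,\dots,\kappa_{k-1}-\kappa_k)$ is at least a positive multiple of Lebesgue measure.

Nondegenerate normal cost vectors satisfy (A), whatever their means. So do probability vectors with continuous positive densities on the open simplex, under either cost of Section II. Indeed, in both cases the map to the cost differences is nonsingular at the center of the simplex. For $k\ge3$, the scalar markers of Remark 1 do not satisfy (A).

The proof exhibits many tuples that are only barely correct, and shows that one gate can account for only a few of them.

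### A. COVERING BY PRODUCT SETS

Let $P_1,\dots,P_m$ be disjoint sets of observations, where $m\ge2$. For a polynomial $F$, let $\mathcal R(F)$ be the set of tuples $\mathbf p\in P_1\times\dots\times P_m$ for which $w(\mathbf p)$ is a monomial of $F$.

A *balanced product* is a set $A_1\times A_2\times A_3$ with $A_r\subseteq\prod_{i\in I_r}P_i$, where $I_1,I_2,I_3$ partition $[m]$ and each has at most $m/2$ elements. The part $I_3$ may be empty.

*Lemma 3:* If $F$ has a cancellation-free program of size $G$, then $\mathcal R(F)$ is a union of at most $3^mG$ balanced products.

*Proof:* We use parse trees, as in [12]. Unfold the circuit into a tree from its output, keeping one input of each addition and both inputs of each multiplication. The formed monomials are the products of the variables at the leaves of those parse trees that contain no zero constant.

Choose such a parse tree for each $\mathbf p\in\mathcal R(F)$. Take its deepest node with more than $m/2$ variables below it. Since $m\ge2$, this node is a copy of a multiplication gate $v$. Let $I_1$ and $I_2$ be the positions of the variables in its two subtrees, and let $I_3$ be the remaining positions. All three sets have at most $m/2$ elements.

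Group the tuples by $(v,I_1,I_2)$. For one group, let $A_r$ be its projection on $I_r$. Exchanging subtrees at $v$ gives a parse tree for every member of $A_1\times A_2\times A_3$. The program is cancellation-free, so this product lies in $\mathcal R(F)$. It also contains the group. □

### B. CRITICAL TUPLES IN A RANDOM SAMPLE

Now let $P_1,\dots,P_m$ be independent i.i.d. samples of size $n$. Let
$$L(\mathbf p)=\sum_{i=1}^m f_i(p_i)\in\mathbb R^d,$$
where the $f_i$ are fixed bounded maps. For $J\subseteq[m]$, let $L_J$ be the partial sum over $i\in J$. Fix $\rho_1,\dots,\rho_d>0$ with sum $\rho$, and put
$$B=\prod_{\ell=1}^d\,(0,n^{-\rho_\ell}].$$
Call $\mathbf p$ *critical* if $L(\mathbf p)\in B$.

*Lemma 4:* Suppose that $\rho<\lfloor m/2\rfloor+1$. Suppose also that, for a constant $C\ge1$ and all large $n$, a single random tuple satisfies

1. $\mathbb P(L\in B)\ge n^{-\rho}/C$;
2. $\mathbb P(L_J\in B')\le Cn^{-|J|}$ for every translate $B'$ of $B$ and every $J$ with $1\le|J|\le m/2$.

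Then the following holds with probability $1-o(1)$, simultaneously for all $F$. If $\mathcal R(F)$ is the set of tuples for which all coordinates of $L$ are positive, then every cancellation-free program for $F$ has size $\Omega(n^{m-\rho}/\log^mn)$.

*Proof:* *Step 1: there are many critical tuples.* Let $Y$ be their number, and let $q=\mathbb P(L\in B)$, so that $\mathbb EY=n^mq$. At most $n^{2m-|H|}$ ordered pairs of tuples agree exactly in a given nonempty set $H$ of positions. Given the first tuple, condition 2 shows that the second is critical with probability at most $Cn^{-\min(m-|H|,\lfloor m/2\rfloor)}$. To see this, condition on all its entries except that many new ones. Disjoint tuples are independent, so
$$\frac{\mathbb V(Y)}{(\mathbb EY)^2}\le\frac Cq\sum_{H\ne\emptyset}n^{-\min(m,\,|H|+\lfloor m/2\rfloor)}=\mathcal O\big(n^{\rho-\lfloor m/2\rfloor-1}\big)=o(1).$$
By Chebyshev's inequality, $Y=\Omega(n^{m-\rho})$ with probability $1-o(1)$.

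*Step 2: partial sums do not cluster.* We use high moments, as is done for subgraph counts [20]. Fix $I$ with $1\le|I|\le m/2$ and a translate $B'$ of $B$. Let $Z$ count the tuples in $\prod_{i\in I}P_i$ with $L_I\in B'$. Then $Z^r$ counts sequences of $r$ such tuples.

Fix the indices of the first $r-1$ tuples. Suppose that the last tuple uses new observations exactly in the positions $J\subseteq I$. There are at most $n^{|J|}(r-1)^{|I|-|J|}$ choices for it. Given the values of the earlier observations, each choice has $L_I\in B'$ with probability at most $Cn^{-|J|}$. Summing over $J$ gives $\mathbb EZ^r\le Cr^{|I|}\,\mathbb EZ^{r-1}$, and hence
$$\mathbb EZ^r\le(Cr^{|I|})^r.$$
With $r=\lceil\ln n\rceil$, Markov's inequality gives $Z\le\exp(\rho+1)\,Cr^{|I|}$ except with probability $n^{-\rho-1}$.

The bounded range of $L_I$ is covered by a grid of $\mathcal O(n^\rho)$ translates of $B$. Any translate of the closure of $B$ meets at most $3^d$ of them. By a union bound, with probability $1-o(1)$, every translate of the closure of $B$ contains $L_I$ for only $\mathcal O(\log^{|I|}n)$ tuples, for all such $I$.

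*Step 3: a product contains few critical tuples.* Let $A_1\times A_2\times A_3\subseteq\mathcal R(F)$ be a nonempty balanced product. Let $\mu_{r\ell}$ be the minimum over $A_r$ of coordinate $\ell$ of $L_{I_r}$. For each $\ell$, the three minimizers together form a tuple of $\mathcal R(F)$. Therefore
$$\mu_{1\ell}+\mu_{2\ell}+\mu_{3\ell}>0 .$$
For a critical tuple in the product, coordinate $\ell$ of $L$ is at most $n^{-\rho_\ell}$. Coordinate $\ell$ of $L_{I_r}$ must then lie in $[\mu_{r\ell},\,\mu_{r\ell}+n^{-\rho_\ell}]$, for all $r$ and $\ell$. By Step 2, the product contains $\mathcal O(\log^mn)$ critical tuples.

All critical tuples belong to $\mathcal R(F)$, so Step 1 and Lemma 3 finish the proof. □

### C. OPTIMALITY OF THE EXPONENTS

*Theorem 3:* Fix $k\ge2$ and populations satisfying (A). Draw independent i.i.d. samples of size $n$ from the $k$ classes. With probability $1-o(1)$,

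1. every cancellation-free program for $V$ has size $\Omega(n^{\lceil k/2\rceil}/\log^kn)$;
2. every cancellation-free program for $D$ has size $\Omega(n^{e_k}/\log^{2k}n)$.

The second bound also holds for cancellation-free programs that output all $Q_S$ with $S\ne\emptyset$, or all their square-free parts.

*Proof:* Subtracting a common vector from all cost vectors does not change $h$. Neither does multiplying all costs by a positive constant. We may therefore assume that the ball in (A) is centered at the origin and is as large as we wish.

Each configuration below specifies $m\le2k$ *roles*. A role consists of a class and a fixed box of margin vectors. By (A), the law of each class is a mixture that gives positive weight to the uniform law on the box of each of its roles. Generate the sample by first drawing the mixture labels. With probability $1-o(1)$, each role receives at least $n_0$ observations, where $n_0=\Theta(n)$. Let $P_i$ consist of the first $n_0$ observations of role $i$. Given the labels, these are independent uniform samples. We apply Lemma 4 to them, writing $n$ for $n_0$.

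In each role, the margins that we specify are called *short*. All other margins are *long* and range over $[M,M+1]$. The constant $M$ exceeds $k$ times the largest possible absolute value of a short margin. Every simple cycle containing a long arc is then positive. Class indices are taken modulo $k$.

**Configuration 1: any $k$.** Take one role $x_i$ in each class, with $x_i(i+1)\in[-1,1]$. The only cycle of short arcs has length $L=\sum_ix_i(i+1)$. Thus $\mathcal R(V)=\{L>0\}$.

Take $d=1$ and $\rho=\lfloor k/2\rfloor$. Condition 1 of Lemma 4 holds because the density of $L$ is continuous and positive at zero. Condition 2 holds because every nonempty partial sum has density at most $1/2$, and $|J|\le\rho$. Since $k-\rho=\lceil k/2\rceil$, the first claim follows.

By Remark 2, $\mathcal R(D)=\mathcal R(V)$. For $k=2,3,5$ we have $e_k=\lceil k/2\rceil$, so the second claim follows in these cases.

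**Configuration 2: $k\ge6$.** Put $t=\lfloor k/3\rfloor\ge2$ and $s=k-t\ge2t$. Let $S=\{1,\dots,s\}$ and $T=\{s+1,\dots,k\}$. Give each of the $k$ edges $\{i,i+1\}$ an offset. The $t-1$ edges inside $T$ receive $-3(s+1)$, and the other $s+1$ edges receive $3(t-1)$. The offsets sum to zero. A short margin along an edge ranges over the interval of radius 1 around the offset of that edge.

There are $m=s+2t$ roles:

- for $i\in S$, a role $x_i$ with short margins toward $i+1$ and $i-1$;
- for $i\in T$, a role $y_i$ with a short margin toward $i+1$ only;
- for $i\in T$, a role $z_i$ with a short margin toward $i-1$ only.

Let $L=(L^+,L^-)$, where
$$L^+=\sum_{i\in S}x_i(i+1)+\sum_{i\in T}y_i(i+1),\qquad L^-=\sum_{i\in S}x_i(i-1)+\sum_{i\in T}z_i(i-1).$$
We claim that
$$\mathcal R(D)=\mathcal R(Q_S)=\{L^+>0,\ L^->0\}. \tag{9}$$
The first equality is Remark 2. A tuple lies in $\mathcal R(Q_S)$ exactly when the pairs $\{y_i,z_i\}$ can be divided between two correct completions of $\mathbf x_S$. Suppose that a division mixes $y$'s and $z$'s. Then one of the two completions contains $y_i$ and $z_{i+1}$ for some $i,i+1\in T$. Its cycle $i\to i+1\to i$ has length at most $-6(s+1)+2<0$, so it is not correct.

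The completions must therefore be $\mathbf y$ and $\mathbf z$. In $(\mathbf x_S,\mathbf y)$, the cycles of short arcs are the forward $k$-cycle, of length $L^+$, and two-cycles on edges that meet $S$. The latter have length at least $6(t-1)-2>0$. Hence $(\mathbf x_S,\mathbf y)$ is correct exactly when $L^+>0$. In the same way, $(\mathbf x_S,\mathbf z)$ is correct exactly when $L^->0$. This proves (9).

Take $\rho=\lfloor m/2\rfloor\ge2t$ and $\rho_1=\rho_2=\rho/2$. Because the offsets sum to zero, $L^+$ and $L^-$ are independent sums of $k$ uniform variables on $[-1,1]$. This gives condition 1.

For condition 2, let $|J|\le m/2$. If $J$ contributes to both coordinates, the probability is at most $n^{-\rho}\le n^{-|J|}$. Otherwise $J$ consists only of $y$-roles or only of $z$-roles. Then $|J|\le t\le\rho/2$, and the probability is at most $n^{-\rho/2}\le n^{-|J|}$.

Lemma 4 gives the exponent
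$$m-\rho=\Big\lceil\frac{k+\lfloor k/3\rfloor}{2}\Big\rceil=\Big\lfloor\frac{2k+1}{3}\Big\rfloor .$$
Indeed, both expressions equal $2t$ when $k=3t$, and $2t+1$ when $k=3t+1$ or $k=3t+2$.

**Configuration 3: $k=4$.** Take the four roles of Configuration 1, and call them $a,b,c,y$. Their short margins are $\alpha=a(2)$, $\beta=b(3)$, $\gamma=c(4)$ and $\eta=y(1)$. Add a fifth role $z$ in Class 4, with all three margins in $[-1,1]$. The lengths of the cycles of short arcs in $(a,b,c,y)$ and $(a,b,c,z)$ are the coordinates of
$$L=\big(\eta+\alpha+\beta+\gamma,\ \ z(1)+\alpha+\beta+\gamma,\ \ z(2)+\beta+\gamma,\ \ z(3)+\gamma\big).$$
Thus $\mathcal R(D)=\mathcal R(Q_{\{1,2,3\}})$ is the set on which all four coordinates are positive. Take
$$(\rho_1,\rho_2,\rho_3,\rho_4)=(5/3,\,1/3,\,1/3,\,1/3),\qquad\rho=8/3<3 .$$
Given any $\alpha,\beta,\gamma\in[-1/6,1/6]$, the conditional probability of $L\in B$ is $n^{-\rho}/16$ for large $n$. This gives condition 1. For condition 2, we check the sets of one or two roles.

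- For one of $y,a,b,c$, the first coordinate gives probability at most $n^{-5/3}$.
- For $z$, the last three coordinates give at most $n^{-1}$.
- For $z$ and one other role, conditioning on the other role shows that these two bounds multiply.
- The roles $y,a,b,c$ contribute multiples of $(1,0,0,0)$, $(1,1,0,0)$, $(1,1,1,0)$ and $(1,1,1,1)$. For any two of them, one of the last three coordinates involves only the later role, and confines its margin to an interval of length $n^{-1/3}$. Given that margin, the first coordinate confines the other margin to an interval of length $n^{-5/3}$. The probability is at most $n^{-2}$.

Lemma 4 gives the exponent $5-8/3=7/3$.

Each configuration uses only square-free monomials of a single $Q_S$ with $S\neq\emptyset$. This proves the last sentence of the theorem. □

## VI. DISCUSSION

### A. THE COST OF UNBIASEDNESS

The usual plug-in estimator of the leading term of $\mathbb V(\hat\theta)$ is
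$$\sum_{i=1}^k\Big(\frac{Q_{\{i\}}}{n_1^2\cdots n_k^2}-\frac{\hat\theta^2}{n_i}\Big).$$
It is biased in finite samples, but by (6) it costs only $\tilde{\mathcal O}(n^{\lceil k/2\rceil})$. The inequality $e_k>\lceil k/2\rceil$ holds exactly when $k=4$ or $k\ge6$. For these $k$, passing to the unbiased estimator (4) raises the exponent of cancellation-free computation. For $k=2,3,5$ it does not. In the ordered problem, the unbiased estimator is linearithmic for every fixed $k$ [1, Sec. VI].

### B. ALGORITHMS OUTSIDE THE MODEL

Theorem 3 does not apply to unrestricted algorithms. For those, we can identify the complexity of $\hat\theta$ with that of a standard problem. In *counting $k$-SUM*, we are given $k$ lists of $n$ integers, and must count the choices of one entry from each list that sum to zero.

*Theorem 4:* Computing $\hat\theta$ for unit counts and integer margins of $\mathcal O(W)$ bits is equivalent to counting $k$-SUM on integers of $\mathcal O(W)$ bits. Each reduces to $W^{\mathcal O(1)}$ instances of the other with the same $n$.

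*Proof:* Given $k$ lists, use the entries of list $i$ as the margins $x_i(i+1)$, and make all other margins long. Then $V$ counts the positive sums. After 1 is added to each entry of the first list, $V$ counts the nonnegative sums. The difference counts the zero sums.

For the converse we use a standard binary-prefix argument (compare [21]). Each cycle condition in (1) can be written as $\sum_{i=1}^k a_i\ge0$, where the integer $a_i$ depends only on $x_i$. Choose $W'=\mathcal O(W)$ with all $|a_i|<2^{W'}$, and put $\sigma_\ell=\sum_i\lfloor a_i/2^\ell\rfloor$. Then
$$\sigma_{W'}\le0,\qquad 2\sigma_\ell\le\sigma_{\ell-1}\le2\sigma_\ell+k .$$
So the event $\sigma_0\ge0$ is the disjoint union of the event $\sigma_{W'}=0$ and the events $\sigma_\ell<0\le\sigma_{\ell-1}$ for $1\le\ell\le W'$. In the latter events, both sums lie in $[-k,k]$. Each cycle condition is thus a disjoint union of $\mathcal O(W)$ systems of at most two additive equations. Taking all cycles together gives $W^{\mathcal O(1)}$ disjoint systems of $\mathcal O(1)$ equations. Writing the equations of a system as digits in a sufficiently large base turns it into one equation on $\mathcal O(W)$-bit integers. □

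Alman and Vassilevska Williams [22] recently solved 3SUM on polynomially bounded integers in time $\mathcal O(n^{2-\epsilon})$ for some $\epsilon>0$. Chan *et al.* [23] showed that such an algorithm yields a randomized one that counts the solutions, with a possibly smaller $\epsilon$. Repeated entries are handled by splitting their multiplicities into powers of two. By Theorem 4, the three-class $\hat\theta$ with polynomially bounded integer margins can therefore be computed in randomized time $\mathcal O(n^{2-\epsilon'})$ for some $\epsilon'>0$.

So a restriction on the model is needed for a quadratic lower bound. In the other direction, any linearithmic algorithm for the unordered three-class VUS would solve 3SUM in linearithmic time. We do not know whether $\hat\sigma^2$ is harder than $\hat\theta$ for unrestricted algorithms.

## VII. CONCLUSION

We have determined, up to logarithmic factors, how far cancellation-free dynamic programming on counts can accelerate unordered ROC analysis with a fixed number $k$ of classes. The exponent is $\lceil k/2\rceil$ for the sample VUS. For its unbiased variance estimator it is $\lfloor(2k+1)/3\rfloor$, except at four classes, where it is $7/3$. The algorithms apply to every sample, and the lower bounds apply with probability tending to one under Assumption (A). The logarithmic factors in the algorithms grow quickly with $k$, and we have not tried to optimize them.

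## REFERENCES

[1] S. Liu, W. Xu, X. Sun, and Y. Zhang, "Fast and unbiased estimation of volume under ordered three-class ROC surface (VUS) based on dynamic programming," *IEEE Access*, vol. 7, 2019, doi: 10.1109/ACCESS.2019.2915642.

[2] B. K. Scurfield, "Multiple-event forced-choice tasks in the theory of signal detectability," *J. Math. Psychol.*, vol. 40, pp. 253–269, 1996.

[3] C. T. Nakas and C. T. Yiannoutsos, "Ordered multiple-class ROC analysis with continuous measurements," *Statist. Med.*, vol. 23, pp. 3437–3449, 2004.

[4] D. Mossman, "Three-way ROCs," *Med. Decis. Making*, vol. 19, pp. 78–89, 1999.

[5] S. Dreiseitl, L. Ohno-Machado, and M. Binder, "Comparing three-class diagnostic tests by three-way ROC analysis," *Med. Decis. Making*, vol. 20, pp. 323–331, 2000.

[6] X. He and E. C. Frey, "The meaning and use of the volume under a three-class ROC surface (VUS)," *IEEE Trans. Med. Imag.*, vol. 27, pp. 577–588, 2008.

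[7] J. Li and J. P. Fine, "ROC analysis with multiple classes and multiple tests: Methodology and its application in microarray studies," *Biostatistics*, vol. 9, 2008.

[8] W. Waegeman, B. De Baets, and L. Boullart, "On the scalability of ordered multi-class ROC analysis," *Comput. Statist. Data Anal.*, vol. 52, pp. 3371–3388, 2008.

[9] Q. Feng, T. Jia, P. Liu, B. Van Calster, and J. Li, "Efficient variance estimation for the polytomous discrimination index," arXiv:2608.00413, 2026.

[10] M. Abo Khamis, R. R. Curtin, B. Moseley, H. Q. Ngo, X. Nguyen, D. Olteanu, and M. Schleich, "Functional aggregate queries with additive inequalities," arXiv:1812.09526.

[11] C. P. Schnorr, "A lower bound on the number of additions in monotone computations," *Theor. Comput. Sci.*, vol. 2, 1976.

[12] M. Jerrum and M. Snir, "Some exact complexity results for straight-line computations over semirings," *J. ACM*, vol. 29, 1982.

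[13] S. Jukna, "Lower bounds for tropical circuits and dynamic programs," arXiv:1406.3065, 2014.

[14] A. Z. Fan, P. Koutris, and H. Zhao, "Tight bounds of circuits for sum-product queries," *Proc. ACM Manag. Data*, vol. 2, 2024.

[15] J. Erickson, "Lower bounds for linear satisfiability problems," *Chicago J. Theor. Comput. Sci.*, 1999.

[16] Q. Wang and B. Lindsay, "Variance estimation of a general U-statistic with application to cross-validation," *Statist. Sinica*, vol. 24, 2014.

[17] J. L. Bentley, "Multidimensional divide-and-conquer," *Commun. ACM*, vol. 23, 1980.

[18] H. Edelsbrunner and E. P. Mücke, "Simulation of simplicity: A technique to cope with degenerate cases in geometric algorithms," *ACM Trans. Graph.*, vol. 9, 1990.

[19] N. Tatti, "Maintaining AUC and H-measure over time," arXiv:2112.06160, 2021.

[20] S. Janson, K. Oleszkiewicz, and A. Ruciński, "Upper tails for subgraph counts in random graphs," *Israel J. Math.*, vol. 142, 2004.

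[21] V. Vassilevska Williams and R. Williams, "Finding, minimizing, and counting weighted subgraphs," *SIAM J. Comput.*, vol. 42, 2013.

[22] J. Alman and V. Vassilevska Williams, "Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs," arXiv:2610.06783, 2026.

[23] T. M. Chan, V. Vassilevska Williams, and Y. Xu, "Fredman's trick meets dominance product: Fine-grained complexity of unweighted APSP, 3SUM counting, and more," in *Proc. STOC*, 2023.
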